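\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newcommand{\ve}{\boldsymbol}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\kk}{\Bbbk}
\newcommand{\Sg}{\mathrm{Sg}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\Mo}{{\mathsf M}_0}
\newcommand{\mo}{{\mathsf m}_0}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title[Sparse solutions and a one-sided Siegel Lemma]{Sparse Integer Solutions and a One-Sided Siegel Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For systems $A{\ve y}={\ve b}$, ${\ve y}\in\Z^t_{\ge0}$, with a fixed number $d$ of equations, we improve both sparsity bounds of Aliev, De Loera, Oertel and O'Neill. The bound in terms of the height $H$ drops to $\log H-\frac12\log\log H+O_d(1)$, which is best possible. In the bounds in terms of the largest minor or the largest entry, the coefficient of the $\log\log$ term drops to $\max\{(d-1)/4,(d-3)/2\}$. The earlier values were $d/2$ in general and $(d-1)/2$ for pointed cones. The main tool is a one-sided form of Siegel's Lemma that beats the square-root loss of the pigeonhole argument. We prove it by a rank computation in characteristic two.
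\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Fix a matrix $A\in\Z^{d\times t}$ and a vector ${\ve b}\in\Z^d$. This paper gives upper bounds for the optimal value of the problem
\begin{equation}\label{eq:problem}
\min\{\|{\ve y}\|_0 : A{\ve y}={\ve b},\ {\ve y}\in\Z^t_{\ge0}\},
\end{equation}
in which $\|{\ve y}\|_0$ is the number of non-zero coordinates of ${\ve y}$.

We begin with notation. Logarithms are binary. Both $f\ll_r g$ and $f=O_r(g)$ mean that $|f|\le Cg$ with $C$ depending on $r$ alone. In bounds containing iterated logarithms, the innermost argument is assumed to be at least $16$. Let $X\subset\Z^d$ be the set of non-zero columns of $A$, and put $\|X\|_\infty=\max_{{\ve x}\in X}\|{\ve x}\|_\infty$. We write $\cone(X)$, $\Sg(X)$ and $\langle X\rangle$ for the sets of linear combinations of $X$ with coefficients in $\R_{\ge0}$, $\Z_{\ge0}$ and $\Z$. For ${\ve b}\in\Sg(X)$ let $\mo({\ve b})$ be the minimum in \eqref{eq:problem}. The quantity to be estimated is
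\[
\Mo(X)=\max\{\mo({\ve b}):{\ve b}\in\Sg(X)\}.
\]
A \emph{basis} of $X$ is a maximal linearly independent subset $B$, and its size $r$ is the \emph{rank} of $X$. Let $[X:B]$ be the index of $\langle B\rangle$ in $\langle X\rangle$. With $B$ running over all bases, set
\[
\Delta(X)=\max_B\,[X:B],\qquad H(X)=\Big(\sum_B[X:B]^2\Big)^{1/2}.
\]
Suppose that $A$ has full row rank, which can be arranged by deleting rows, and let $g$ be the greatest common divisor of its maximal minors. Then $g\Delta(X)$ is the largest absolute value of such a minor, and $H(X)=g^{-1}\sqrt{\det(AA^T)}$ by the Cauchy--Binet formula.

Bounds on $\Mo(X)$ control the size of certificates for integer programs and the running time of algorithms for packing and scheduling; see \cite{ES,BBJMS}. Eisenbrand and Shmonin \cite{ES} proved that $\Mo(X)\le2d\log(4d\|X\|_\infty)$. The main theorem of Aliev, De Loera, Oertel and O'Neill \cite{ADOO} consists of the two inequalities
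\begin{equation}\label{eq:ADOO}
\Mo(X)\le r+\lfloor\log H(X)\rfloor,\qquad
\Mo(X)\le\lfloor2d\log(2\sqrt d\,\|X\|_\infty)\rfloor .
\end{equation}
They were extended to optimal solutions of integer programs in \cite{ADEOW}, and the first was recently refined in \cite{AAJO} to take the size of the entries of a solution into account. Applied to the $s$ columns used by a sparsest solution, the first inequality gives $2^s\ll_r s^{r/2}\Delta(X)$, and hence
\begin{equation}\label{eq:known}
\Mo(X)\le\log\Delta(X)+\frac r2\log\log\Delta(X)+O_r(1).
\end{equation}
Estimates of this kind in terms of the entries of $A$ appear in \cite{BJK,BBJMS}. Berndt, Brinkop, Jansen, Mnich and Stamm \cite{BBJMS} obtain the leading constant $1$ and ask whether the second-order term can be removed altogether. When $\cone(X)$ is pointed, Aliev, Averkov, De Loera and Oertel \cite[Theorem~5]{AADO} show that the sum defining $H(X)$ may be restricted to the bases containing a given generator of an extreme ray. This replaces $r/2$ by $(r-1)/2$ in \eqref{eq:known}. They also remove the second-order term for $r=1$. For the opposite regime, where $\Delta(X)$ is small compared with $r$, see \cite{KW}.

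The exponent $r/2$ has a simple origin. The columns used by a sparsest solution have $2^s$ distinct subset sums, and these sums spread over a distance of order $\sqrt s$ in each of $r$ directions. This is the Erd\H os--Moser argument for sum-distinct sets. For such sets it has so far been improved only by constant factors \cite{Chak,Gu}.

\subsection{Our contributions}

We address the following two questions.

\begin{enumerate}
\item
For fixed rank, how much can be gained in the two bounds \eqref{eq:ADOO}?

For an integer $m\ge0$, put
\[
\kappa_m=\max\Big\{\frac m4,\ \frac m2-1\Big\}.
\]

\begin{thm}\label{t:main}
Let $X\subset\Z^d$ be a finite set of non-zero vectors of rank $r\ge1$. Write $H=H(X)$, $\Delta=\Delta(X)$ and $M=\|X\|_\infty$. Then
\begin{enumerate}[(i)]
\item $\Mo(X)\le\log H-\frac12\log\log H+O_r(1)$,
\item $\Mo(X)\le\log\Delta+\kappa_{r-1}\log\log\Delta+O_r(\log\log\log\Delta)$, and
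\item $\Mo(X)\le d\log M+\kappa_{d-1}\log\log M+O_d(\log\log\log M)$.
\end{enumerate}
\end{thm}

Part (i) is best possible for every $r$, up to the term $O_r(1)$. The leading terms in (ii) and (iii) are also best possible. We do not determine the optimal coefficient of the $\log\log$ term in these two parts, and it may be zero. The table compares our coefficient with the earlier ones.
\[
\begin{array}{l|cccc}
r&2&3&4&\ge5\\ \hline
\text{all $X$, from \cite{ADOO}}&1&3/2&2&r/2\\
\text{pointed cones, from \cite{AADO}}&1/2&1&3/2&(r-1)/2\\
\text{all $X$, Theorem \ref{t:main}}&1/4&1/2&3/4&(r-3)/2
\end{array}
\]
The proof of Theorem~\ref{t:main} is in Section~\ref{s:sparsity}.

\item
Does the square-root loss persist if a relation among the columns may also have the coefficient $2$?

A relation with all coefficients at least $-1$ can be added to a positive solution without destroying non-negativity. Our second theorem shows that this extra freedom saves a power of the number of variables.

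\begin{thm}[One-sided Siegel Lemma]\label{t:siegel}
Let $m\ge1$ and $n\ge2$. Let $P$ be a real $m\times n$ matrix with entries in $[-1,1]$, let ${\ve c}\in\Q^n$, and let $L\subset\Z^n$ be a sublattice of index less than $2^{n-1}$. Then there is a non-zero ${\ve y}\in L\cap\{-1,0,1,2\}^n$ with
\[
{\ve c}^T{\ve y}\le0\qquad\text{and}\qquad\|P{\ve y}\|_\infty\ll_m n^{\theta}\log n,
\]
where $\theta=\kappa_m/m=\max\{1/4,\,1/2-1/m\}$.
\end{thm}

The statement becomes false if the entry $2$ is forbidden (see Section~\ref{s:tight}). Section~\ref{s:siegel} is devoted to its proof.
\end{enumerate}

The sign condition in Theorem~\ref{t:siegel} lets us treat objective functions too. We end the introduction with the resulting bound for integer programs. Here the estimates of \cite{ADEOW,BBJMS} give the coefficient $d/2$ in place of $\kappa_d$.

\begin{cor}\label{c:ip}
Let $A\in\Z^{d\times t}$ have rank $d$, and let $\Delta=\Delta(X)$. Every vertex of the convex hull of $\{{\ve y}\in\Z^t_{\ge0}:A{\ve y}={\ve b}\}$ has at most
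\[
\log\Delta+\kappa_d\log\log\Delta+O_d(\log\log\log\Delta)
\]
non-zero entries. In particular, a linear objective with a finite minimum on this set has a minimizer satisfying this bound.
\end{cor}

\section{Sparsity bounds through the one-sided Siegel Lemma}\label{s:sparsity}

The arguments in \cite{ES,ADOO} for \eqref{eq:ADOO} rest on the absence of equal subset sums. We shall use a stronger property of sparsest solutions. Theorem~\ref{t:siegel} is assumed throughout this section.

\subsection{An application of the one-sided Siegel Lemma}

\begin{defn}\label{d:rigid}
Let $Z,E\subset\Z^d$ be finite. We call $Z$ \emph{rigid modulo $E$} if there is a rational linear form $c$ on $\Z^Z$ such that $c({\ve y})>0$ for every non-zero ${\ve y}\in\Z^Z$ satisfying
\begin{equation}\label{eq:rigid}
y_{\ve x}\ge-1\ \text{ for all }{\ve x}\in Z,\qquad\sum_{{\ve x}\in Z}y_{\ve x}{\ve x}\in\langle E\rangle .
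\end{equation}
\end{defn}

For a rigid set, \eqref{eq:rigid} has no non-zero solution in $\{-1,0,1\}^Z$, because $c$ cannot be positive at both ${\ve y}$ and $-{\ve y}$.

The idea of leaving one coordinate unconstrained comes from the knapsack bound in \cite{ADOO} and from \cite{AADO}. The next lemma allows this coordinate to be chosen freely, with no assumption on the cone.

\begin{lemma}\label{l:rigid}
Let $X$ have rank $r$, and let $Y\subset X$ satisfy ${\ve b}\in\Sg(Y)$ and $|Y|=\mo({\ve b})$. For each ${\ve a}\in Y$ there is a set $Z\subset Y\setminus\{{\ve a}\}$ that is rigid modulo $\{{\ve a}\}$ and has $|Z|\ge|Y|-r-1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:rigid}]
Write ${\ve b}=\sum_{{\ve x}\in Y}\lambda_{\ve x}{\ve x}$ with positive integers $\lambda_{\ve x}$. Consider any $Z\subset Y\setminus\{{\ve a}\}$ and any non-zero ${\ve y}\in\Z^Z$ with entries at least $-1$ and $\sum y_{\ve x}{\ve x}=q{\ve a}$, $q\in\Z$. If ${\ve y}$ has a negative entry, put $\lambda=\min\{\lambda_{\ve x}:y_{\ve x}=-1\}$. Setting $y_{\ve x}=0$ outside $Z$, we then have
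\begin{equation}\label{eq:exchange}
{\ve b}=(\lambda_{\ve a}-\lambda q){\ve a}+\sum_{{\ve x}\in Y\setminus\{{\ve a}\}}(\lambda_{\ve x}+\lambda y_{\ve x}){\ve x}.
\end{equation}
All coefficients in the sum are non-negative, and one of those indexed by $Z$ is zero.

Suppose first that $-{\ve a}\in\cone(Y)$. Then $-{\ve a}\in\cone(Y\setminus\{{\ve a}\})$. By Carath\'eodory's theorem, a positive integer multiple of $-{\ve a}$ lies in $\Sg(C)$ for some $C\subset Y\setminus\{{\ve a}\}$ with $|C|\le r$. Hence $\Z{\ve a}\subset\Sg(C\cup\{{\ve a}\})$. Take $Z=Y\setminus(C\cup\{{\ve a}\})$. If ${\ve y}$ had a negative entry, \eqref{eq:exchange} would place ${\ve b}$ in the semigroup of a proper subset of $Y$, which is impossible. So the form $c({\ve y})=\sum y_{\ve x}$ shows that $Z$ is rigid.

Suppose now that $-{\ve a}\notin\cone(Y)$, and take $Z=Y\setminus\{{\ve a}\}$. Choose a rational linear form $\psi$ with $\psi({\ve a})=1$ and define
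\[
c({\ve y})=|Y|\,\psi\Big(\sum y_{\ve x}{\ve x}\Big)+\sum y_{\ve x}.
\]
For ${\ve y}$ as above, $c({\ve y})=|Y|q+\sum y_{\ve x}$. If $q\ge1$, this is at least $|Y|-|Z|>0$. If $q\le0$, then \eqref{eq:exchange} again shows that ${\ve y}$ has no negative entry. Thus $q{\ve a}\in\cone(Y)$, which forces $q=0$, and $c({\ve y})=\sum y_{\ve x}>0$.
\end{proof}

Theorem~\ref{t:siegel} enters through the following estimate for the size of a rigid set.

\begin{lemma}\label{l:size}
Let $X$ have rank $r$, let $E\subset X$ be linearly independent, and put $m=r-|E|$. If $Z\subset X$ is rigid modulo $E$ and $n=|Z|\ge2$, then
\[
2^n\ll_m n^{\kappa_m}(\log n)^m\Delta(X).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:size}]
If $m=0$, then $E$ is a basis. The subset sums of $Z$ are distinct modulo $\langle E\rangle$, so $2^n\le[X:E]\le\Delta(X)$.

Let $m\ge1$. Among the bases containing $E$, choose $B$ with $[X:B]$ largest. For ${\ve x}\in Z$, let ${\ve p}_{\ve x}\in\Q^m$ list the coefficients of the vectors of $B\setminus E$ in the expansion of ${\ve x}$ in the basis $B$. If ${\ve v}\in B\setminus E$ has coefficient $\beta\ne0$, then exchanging ${\ve v}$ for ${\ve x}$ gives a basis containing $E$ of index $|\beta|\,[X:B]$. Hence the matrix $P$ with columns ${\ve p}_{\ve x}$ has entries in $[-1,1]$.

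Choose an integer $N\ll_m n^\theta\log n$ exceeding the bound for $\|P{\ve y}\|_\infty$ in Theorem~\ref{t:siegel}, and let
\[
L=\Big\{{\ve y}\in\Z^Z:\ \sum y_{\ve x}{\ve x}\in\langle E\rangle+N\langle B\setminus E\rangle\Big\}.
\]
The index of $L$ is at most $N^m[X:B]$. Suppose that it is less than $2^{n-1}$, and apply Theorem~\ref{t:siegel} with the form $c$ of Definition~\ref{d:rigid}. The resulting vector ${\ve y}$ has $P{\ve y}\in N\Z^m$ and $\|P{\ve y}\|_\infty<N$, so $P{\ve y}={\ve 0}$. Therefore ${\ve y}$ satisfies \eqref{eq:rigid}, although $c({\ve y})\le0$. This contradiction gives $2^{n-1}\le N^m\Delta(X)$.
\end{proof}

We can now derive the bounds announced in the introduction.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $s=\Mo(X)$. Choose ${\ve b}$ and $Y\subset X$ with ${\ve b}\in\Sg(Y)$ and $|Y|=\mo({\ve b})=s$. We may assume that $s\ge r+3$. Fix ${\ve a}\in Y$ and take $Z$ from Lemma~\ref{l:rigid}, so that $|Z|\ge s-r-1\ge2$.

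For part (i), let $Z'=Z\cup\{{\ve a}\}$ have rank $r'\le r$. The lattice
\[
\Gamma=\Big\{{\ve y}\in\Z^Z:\sum y_{\ve x}{\ve x}\in\Z{\ve a}\Big\}
\]
has rank $k=|Z|+1-r'\ge s-2r$, and it has no non-zero point in the cube $(-2,2)^Z$. Vaaler's theorem \cite{Vaaler} says that every central section of a cube of side one, in any dimension, has volume at least one. With Minkowski's first theorem it gives $2^k\le\det\Gamma$.

By the Cauchy--Binet formula, $(\det\Gamma)^2$ is the sum of the squared indices of those projections of $\Gamma$ to $\Z^S$ that have full rank, where $S\subset Z$ and $|S|=k$. With $B=Z'\setminus S$, this projection is the kernel of the natural surjection $\Z^S\to\langle Z'\rangle/\langle B\rangle$. Hence $(\det\Gamma)^2=\sum[Z':B]^2$, where $B$ runs over the bases of $Z'$ that contain ${\ve a}$.

Fix a set $C\subset X$ that extends one basis of $Z'$, and therefore every such basis, to a basis of $X$. Since $\langle Z'\rangle\cap\langle B\cup C\rangle=\langle B\rangle$, we have $[Z':B]\le[X:B\cup C]$. It follows that
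\[
4^{s-2r}\le\sum_{B\ni{\ve a}}[X:B]^2,
\]
where $B$ now runs over bases of $X$. We add these inequalities over all ${\ve a}\in Y$. Each basis is counted at most $r$ times, so $s\,4^{s-2r}\le rH^2$, that is,
\[
s\le\log H-\tfrac12\log s+2r+\tfrac12\log r .
\]
This proves (i) when $s\ge\frac12\log H$. For smaller $s$, (i) holds because $\log\log H\le\log H$.

For part (ii), Lemma~\ref{l:size} with $E=\{{\ve a}\}$ gives
\begin{equation}\label{eq:implicit}
2^s\ll_r s^{\kappa_{r-1}}(\log s)^{r-1}\Delta .
\end{equation}
In particular $s\ll_r\log\Delta$. Inserting this on the right of \eqref{eq:implicit} and taking logarithms yields (ii).

Finally, $[X:B]$ is at most the absolute value of any non-zero $r\times r$ minor of the matrix with columns $B$. By Hadamard's inequality, $\Delta\le(\sqrt d\,M)^d$. Since $r\le d$, \eqref{eq:implicit} gives $2^s\ll_d s^{\kappa_{d-1}}(\log s)^{d-1}M^d$, and (iii) follows in the same way.
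\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ip}]
The convex hull is a pointed rational polyhedron, so finite minima are attained at vertices. A vertex ${\ve z}$ is the unique minimizer of some rational linear form $c$. Let ${\ve y}\ne{\ve 0}$ be an integer vector in the kernel of $A$, supported on the support of ${\ve z}$, with entries at least $-1$. Then ${\ve z}+{\ve y}$ is feasible, so $c({\ve y})>0$. Thus the columns used by ${\ve z}$ are distinct and non-zero, and they form a set that is rigid modulo $\emptyset$. Apply Lemma~\ref{l:size} with $m=d$ and argue as after \eqref{eq:implicit}.
\end{proof}

\subsection{Sum-distinct sets and sharpness}\label{s:tight}

Distinctness of subset sums alone cannot give Theorem~\ref{t:siegel}. Following the disproof of Erd\H os's conjecture, Alexeev constructed positive integers $a_1,\dots,a_n$ with distinct subset sums and maximum $M=O(2^n/n^{1/3})$; see the account in \cite[Section~1.2]{Chak}. Let $P=(a_1,\dots,a_n)/M$, and define $L$ by the congruence $\sum a_iy_i\equiv0\pmod{2^{n-2}}$. Every non-zero ${\ve y}\in L\cap\{-1,0,1\}^n$ has $|P{\ve y}|\ge2^{n-2}/M\gg n^{1/3}$. Once the entry $2$ is allowed, Theorem~\ref{t:siegel} provides a vector with $|P{\ve y}|\ll n^{1/4}\log n$.

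To justify the sharpness claims made after Theorem~\ref{t:main}, we use a binary example closely related to those in \cite{ES,Fon}. For $n\ge2$ let
\[
X_n=\{2^n-2^i:0\le i<n\},\qquad b=(n-1)2^n+1 .
\]
Then $b$ is the sum of the elements of $X_n$. Suppose that $b=\sum y_i(2^n-2^i)$ with $y_i\in\Z_{\ge0}$, and put $N=\sum y_i$. Then $\sum y_i2^i=(N-n+1)2^n-1$, so $N\ge n$. In the last sum, replace two copies of $2^i$ by one copy of $2^{i+1}$ for as long as this is possible with $i<n-1$. We end with one copy of each of $1,2,\dots,2^{n-2}$ and $2(N-n)+1$ copies of $2^{n-1}$, hence with $2N-n\ge N$ terms. Each replacement lowers the number of terms, so none took place, $N=n$, and all $y_i=1$. Thus $\Mo(X_n)=n$.

The elements of $X_n$ have no common factor. Therefore $\Delta(X_n)<2^n$ and $2^{n-1}\sqrt n\le H(X_n)\le2^n\sqrt n$. Place $X_n$ on the first axis of $\Z^r$ and adjoin the other $r-1$ unit vectors. This leaves $H$ and $\Delta$ unchanged and gives $\Mo=n+r-1$. So part (i) is attained up to $O_r(1)$, and the leading term of (ii) is attained. Placing a copy of $X_n$ on each axis of $\Z^d$ gives $\Mo=dn>d\log M$, which matches the leading term of (iii).

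\section{Short relations with one-sided coefficients}\label{s:siegel}

The proof of Theorem~\ref{t:siegel} has a probabilistic part and an algebraic part. In the first we play a game in which a random set of tokens has to fill a list of places fixed in advance, while a certain random drift stays small. In the second we turn the game into a matrix whose rank bounds the index of $L$ from below. The simplest case already explains the exponent $1/4$.

\begin{example}\label{e:equal}
Suppose that $m=1$ and $P=(1,\dots,1)$. Each of the $n$ columns supplies a token with probability $1/2$. We prepare $\lfloor n/2-\sqrt n\rfloor$ places. By Chebyshev's inequality they can all be filled with probability at least $3/4$, and typically $O(\sqrt n)$ tokens are left over. If each leftover token contributes an independent random sign, the total drift is typically $O(n^{1/4})$.
\end{example}

In general the tokens start at different points of $\R^m$, and they have to be moved before they can be pooled.

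\begin{defn}\label{d:game}
A \emph{circuit} consists of finitely many \emph{wires}, each having a \emph{position} in $\R^m$, and a finite sequence of \emph{gates}. At the start only the \emph{input} wires are available. Each gate consumes some available wires and creates new ones, and the wires available at the end are the \emph{outputs}. In the associated \emph{game}, each available wire holds at most one token, and we keep track of a \emph{drift} ${\ve\omega}\in\R^m$. Gates are of two kinds, and all signs below are fair and independent.
\begin{enumerate}[(a)]
\item A \emph{split} with step ${\ve\delta}$ consumes a wire at ${\ve z}$ and creates two wires, at ${\ve z}+{\ve\delta}$ and ${\ve z}-{\ve\delta}$. A sign $\epsilon$ is drawn. If the consumed wire holds a token, the token moves to the new wire at ${\ve z}+\epsilon{\ve\delta}$. Otherwise $\epsilon{\ve\delta}$ is added to ${\ve\omega}$.
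\item A \emph{merge} at ${\ve z}$ consumes any number of wires at ${\ve z}$ and creates an ordered list of $q\ge0$ wires at ${\ve z}$. The arriving tokens, taken in a fixed order, occupy the first wires of the list. Each token beyond the $q$th is discarded and adds $\pm{\ve z}$ to ${\ve\omega}$.
\end{enumerate}
Given $\Omega\subset\R^m$, the game is \emph{won} if at the end every output holds a token and ${\ve\omega}\in\Omega$. In the \emph{random start}, ${\ve\omega}={\ve 0}$ and the inputs hold tokens independently with probability $1/2$.
\end{defn}

Our circuit pools the tokens on coarser and coarser dyadic grids, in the manner of multiscale matching arguments such as \cite{AKT}. On each grid nearly all tokens are sent to outputs, and only the fluctuations are passed on.

\begin{lemma}\label{l:circuit}
Let $n$ be sufficiently large in terms of $m$, let $J=\lceil\log n\rceil$, and let ${\ve p}_1,\dots,{\ve p}_n\in2^{-J}\Z^m\cap[-1,1]^m$. There are a circuit with inputs at ${\ve p}_1,\dots,{\ve p}_n$ and a ball $\Omega$, centred at the origin and of radius $O_m(n^\theta\log n)$, such that the game with random start is won with probability at least $1/2$.
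\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:circuit}]
\emph{The grids.} Put $T=mJ$ and $G_0=2^{-J}\Z^m\cap[-1,1]^m$. For $\ell=jm+i$ with $0\le j<J$ and $1\le i\le m$, let
\[
\eta_\ell=2^{j-J},\qquad{\ve\delta}_\ell=\eta_\ell{\ve e}_i,\qquad G_\ell=\{{\ve z}\in G_{\ell-1}:z_i\in2\eta_\ell\Z\}.
\]
If ${\ve z}\in G_{\ell-1}\setminus G_\ell$, then ${\ve z}\pm{\ve\delta}_\ell\in G_\ell$. Moreover, $|G_{\ell-1}|\le(3/\eta_\ell)^m$ and $|G_T|=3^m$. Consider the random walk that, at time $\ell$, fixes the points of $G_\ell$ and moves the points of $G_{\ell-1}\setminus G_\ell$ by $\pm{\ve\delta}_\ell$. Let $K_\ell:\R^{G_{\ell-1}}\to\R^{G_\ell}$ be the linear map by which this step acts on distributions.

Let $\nu_\ell({\ve z})$ be the number of $i$ for which the walk started at ${\ve p}_i$ can be at ${\ve z}$ at time $\ell$. In each coordinate, the total displacement up to time $\ell$ is smaller than the mesh of $G_\ell$ in that coordinate. Hence each $i$ is counted for at most $2^m$ points, and
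\begin{equation}\label{eq:nu}
\sum_{{\ve z}\in G_\ell}\nu_\ell({\ve z})\le2^mn .
\end{equation}

\emph{The circuit.} Set $\mu_0({\ve z})=\frac12|\{i:{\ve p}_i={\ve z}\}|$ and $k_0=0$. For $1\le\ell\le T$ define functions on $G_\ell$ by
\[
t_\ell=\lceil T\sqrt{\nu_\ell}\,\rceil,\qquad\mu_\ell=K_\ell(\mu_{\ell-1}-k_{\ell-1}),\qquad k_\ell=\max\{0,\lfloor\mu_\ell\rfloor-t_\ell\}.
\]
Call the inputs \emph{open}. Round $\ell=1,\dots,T$ has two steps. First, every open wire with position outside $G_\ell$ is split with step ${\ve\delta}_\ell$ into two open wires. Second, for each ${\ve z}\in G_\ell$, all open wires at ${\ve z}$ are merged into $k_\ell({\ve z})+2t_\ell({\ve z})$ wires. The first $k_\ell({\ve z})$ of these are outputs and the others are open. After round $T$, a \emph{final} merge with $q=0$ consumes the open wires at each point of $G_T$.

\emph{Filling the outputs.} Let $\zeta_\ell({\ve z})$ be the number of tokens entering the merge at ${\ve z}$ in round $\ell$. Let $\zeta'_\ell({\ve z})$ be the number of tokens on open wires at ${\ve z}$ after that round, and let $\zeta_0=\zeta'_0$ count the initial tokens. Define
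\[
\varepsilon_0=\zeta_0-\mu_0,\qquad\varepsilon_\ell=\zeta_\ell-K_\ell\zeta'_{\ell-1},\qquad D_\ell=\sum_{j=0}^\ell K_\ell\cdots K_{j+1}\varepsilon_j ,
\]
where the empty product is the identity. Give label $i$ to the token, if any, that starts on the $i$th input. Then $\varepsilon_j=\sum_i\varepsilon_{j,i}$, where $\varepsilon_{0,i}=\pm\frac12\mathbf 1_{{\ve p}_i}$. For $j\ge1$, we have $\varepsilon_{j,i}=\pm\frac12(\mathbf 1_{{\ve w}+{\ve\delta}_j}-\mathbf 1_{{\ve w}-{\ve\delta}_j})$ if token $i$ passes a split at ${\ve w}$ in round $j$, and $\varepsilon_{j,i}=0$ otherwise. Each sign here is a fresh fair sign.

Consequently $D_\ell({\ve z})$ is a sum of martingale differences indexed by the pairs $(j,i)$, each of absolute value at most $1/2$. Tokens follow possible paths of the walk, so only the indices $i$ counted by $\nu_\ell({\ve z})$ contribute. If $\nu_\ell({\ve z})=0$, then $D_\ell({\ve z})=0$. Otherwise Azuma's inequality gives
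\[
\Pr\big(|D_\ell({\ve z})|>t_\ell({\ve z})\big)\le2\exp\Big(-\frac{2t_\ell({\ve z})^2}{(T+1)\nu_\ell({\ve z})}\Big)\le2e^{-T}.
\]
Let $\mathcal G$ be the event that $|D_\ell|\le t_\ell$ pointwise for all $1\le\ell\le T$. By \eqref{eq:nu} and $n\le2^T$, it fails with probability at most $2^{m+1}T(2/e)^T$. This is at most $1/4$ for large $n$.

We claim that on $\mathcal G$ we have $\zeta_\ell-\mu_\ell=D_\ell$ and $\zeta'_\ell=\zeta_\ell-k_\ell$ for all $\ell$. Both identities hold for $\ell=0$. If they hold for $\ell-1$, then
\[
\zeta_\ell-\mu_\ell=\varepsilon_\ell+K_\ell(\zeta'_{\ell-1}-\mu_{\ell-1}+k_{\ell-1})=\varepsilon_\ell+K_\ell D_{\ell-1}=D_\ell .
\]
As $\zeta_\ell$ takes non-negative integer values, $|\zeta_\ell-\mu_\ell|\le t_\ell$ implies $k_\ell\le\zeta_\ell\le k_\ell+2t_\ell$. So round $\ell$ fills all of its outputs and discards no token, and the claim follows.

\emph{The drift.} Let ${\ve\omega}'$ be the total contribution to the drift from the splits and the final merges. We have just seen that ${\ve\omega}={\ve\omega}'$ on $\mathcal G$. Let $q_\ell$ be the number of open wires after round $\ell$, with $q_0=n$. The contributions carry fresh fair signs and are therefore orthogonal, so
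\[
\mathbb E\,\|{\ve\omega}'\|_2^2\le\sum_{\ell=1}^Tq_{\ell-1}\eta_\ell^2+mq_T .
\]
For $\ell\ge1$ we have $q_\ell\le4T\sum_{\ve z}\sqrt{\nu_\ell({\ve z})}$. By \eqref{eq:nu} and the Cauchy--Schwarz inequality,
\[
q_\ell\ll_m T\min\big\{n,\sqrt{n|G_\ell|}\big\}.
\]
This is also true for $\ell=0$, since $|G_0|\ge n$. Hence $q_T\ll_mT\sqrt n$ and
\[
q_{\ell-1}\eta_\ell^2\ll_mT\min\big\{n\eta_\ell^2,\ \sqrt n\,\eta_\ell^{2-m/2}\big\}.
\]
For $m\le4$ the minimum is at most $\sqrt n$. For $m\ge4$ it is at most
\[
(n\eta_\ell^2)^{1-4/m}\big(\sqrt n\,\eta_\ell^{2-m/2}\big)^{4/m}=n^{1-2/m}.
\]
Therefore $\mathbb E\,\|{\ve\omega}'\|_2^2\ll_mT^2n^{2\theta}$. By Markov's inequality there is a ball $\Omega$ of the required radius with $\Pr({\ve\omega}'\notin\Omega)\le1/4$. The game is won whenever $\mathcal G$ holds and ${\ve\omega}'\in\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:siegel} through linear algebra in characteristic two}

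Several general ideas in this part are borrowed. The comparison of ranks is in the spirit of Haemers' bound \cite{Haemers}, and the matrices are relatives of the Koszul and Young flattenings of Landsberg and Ottaviani \cite{LO}. Square-zero elements in characteristic two were used by Koutis \cite{Koutis} to isolate multilinear monomials. The cost vector is handled by a Gr\"obner degeneration, as in \cite{Sturmfels}.

Fix an infinite field $\kk$ of characteristic two. A \emph{module} for a set of wires is a finite-dimensional $\R^m$-graded $\kk$-vector space $N$ with an operator $g_w$ for each wire $w$. We require that the operators commute, that $g_w^2=0$, and that $g_w$ is homogeneous of degree $2{\ve z}_w$, where ${\ve z}_w$ is the position of $w$.

For ${\ve\delta}\in\R^m$, let $U_{\ve\delta}$ be the space with basis $h_+,h_-$ of degrees ${\ve\delta},-{\ve\delta}$. Define operators $\partial_+,\partial_-$ on it by $\partial_\pm h_\mp=h_\pm$ and $\partial_\pm h_\pm=0$. Gates act on modules as follows.
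\begin{enumerate}[(a)]
\item A split of $w$ with step ${\ve\delta}$ replaces $N$ by $N\otimes U_{\ve\delta}$. The new wire at ${\ve z}_w\pm{\ve\delta}$ gets the operator $g_w\otimes\partial_\pm$, and every other wire $w'$ gets $g_{w'}\otimes1$.
\item A merge keeps the space $N$. Each new wire $w'$ gets the operator $\sum_w\gamma_{w'w}g_w$, where $w$ runs over the consumed wires. The coefficients $\gamma_{w'w}\in\kk$ are ours to choose.
\end{enumerate}
The result is again a module. In (a), any product of two of the new operators contains the factor $g_w^2=0$. In (b), we have $(\sum\gamma_{w'w}g_w)^2=\sum\gamma_{w'w}^2g_w^2=0$ because the characteristic is two.

Thus a circuit, together with a choice $\gamma$ of all merge coefficients, turns a module $N$ for the inputs into a module $N\otimes U$ for the outputs. Here $U$ is the tensor product of the spaces $U_{\ve\delta}$ over all splits. The output operators $f_1,\dots,f_k$ have the form
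\begin{equation}\label{eq:universal}
f_j=\sum_{w\text{ input}}g_w\otimes M_{jw},
\end{equation}
where $M_{jw}\in\mathrm{End}(U)$ depends only on the circuit and on $\gamma$. Their product $F=f_1\cdots f_k$ has degree $2{\ve\phi}$, where ${\ve\phi}$ is the sum of the positions of the outputs.

Given $\Omega$, let $\rho(N)$ be the maximum over $\gamma$ of the rank of $F$ on the sum of those graded pieces of $N\otimes U$ whose degrees lie in $\Omega-{\ve\phi}$. The maximum is attained on a non-empty Zariski open set of $\gamma$. Two such sets intersect because $\kk$ is infinite, and so
\begin{equation}\label{eq:additive}
\rho(N\oplus N')=\rho(N)+\rho(N').
\end{equation}
This identity allows a single choice of coefficients to imitate merges that react to the state of the game.

A \emph{state} $(I,{\ve\omega})$ consists of the set $I$ of available wires holding tokens, and the drift. We attach to it the module $N_{I,{\ve\omega}}$ with basis $\{v_S:S\subset I\}$, where
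\[
\deg v_S={\ve\omega}+\sum_{w\in S}{\ve z}_w-\sum_{w\in I\setminus S}{\ve z}_w,\qquad
g_wv_S=\begin{cases}v_{S\cup\{w\}}&\text{if }w\in I\setminus S,\\0&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{l:rank}
Consider a circuit with $k$ outputs, and let $\pi(I,{\ve\omega})$ be the probability of winning from the initial state $(I,{\ve\omega})$. Then
\[
\rho(N_{I,{\ve\omega}})\ge2^{-k}\,\pi(I,{\ve\omega})\dim(N_{I,{\ve\omega}}\otimes U).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:rank}]
We use induction on the number of gates. If there is no gate, we may assume that $I$ consists of all $k$ wires and that ${\ve\omega}\in\Omega$, since otherwise $\pi=0$. Then $v_\emptyset$ has degree ${\ve\omega}-{\ve\phi}$ and $Fv_\emptyset=v_I$. So $\rho\ge1$, as required.

Otherwise let $N'$ be the module obtained by applying the first gate to $N_{I,{\ve\omega}}$. We claim that, with suitable coefficients if this gate is a merge, $N'$ is a direct sum of modules $N_{I',{\ve\omega}'}$ of equal dimension, one for each of the equally likely next states. There are three cases.

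If the gate splits a wire $w\notin I$, both new operators vanish. Then $N'=N_{I,{\ve\omega}+{\ve\delta}}\oplus N_{I,{\ve\omega}-{\ve\delta}}$.

If the gate splits a wire $w\in I$, then for each sign consider the span of the vectors
\[
v_S\otimes h_\mp\quad\text{and}\quad v_{S\cup\{w\}}\otimes h_\pm\qquad(S\subset I\setminus\{w\}).
\]
The operator $g_w\otimes\partial_\pm$ maps the first vector to the second, and $g_w\otimes\partial_\mp$ kills both. The wire $w$ and the new tensor factor together contribute $-({\ve z}_w\pm{\ve\delta})$ to the degree of the first vector and ${\ve z}_w\pm{\ve\delta}$ to that of the second. So this span is $N_{I',{\ve\omega}}$, where $I'$ arises by moving the token to the new wire at ${\ve z}_w\pm{\ve\delta}$. The module $N'$ is the direct sum of the two spans.

If the gate is a merge at ${\ve z}$, take $\gamma_{w'w}=1$ when the game moves a token from $w$ to $w'$, and $\gamma_{w'w}=0$ otherwise. Let $I_0\subset I$ be the set of wires whose tokens are discarded. For each $S_0\subset I_0$, the vectors $v_S$ with $S\cap I_0=S_0$ span the module of the next state with drift ${\ve\omega}+(2|S_0|-|I_0|){\ve z}$. This proves the claim.

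Let $\rho'$ be the function $\rho$ of the circuit formed by the remaining gates. Fixing some coefficients cannot increase a maximum, so $\rho(N_{I,{\ve\omega}})\ge\rho'(N')$. Now apply \eqref{eq:additive} and the induction hypothesis. The lemma follows because $\pi(I,{\ve\omega})$ is the average of the winning probabilities from the next states.
\end{proof}

It remains to compare this lower bound on a rank with an upper bound coming from the lattice $L$.

\begin{proof}[Proof of Theorem~\ref{t:siegel}]
By the pigeonhole principle, $L$ contains a pair $\pm{\ve y}$ of non-zero vectors in $\{-1,0,1\}^n$. This settles the case where $n$ is bounded in terms of $m$, so let $n$ be large. We may assume that ${\ve c}\in\Z^n$. Rounding the entries of $P$ to multiples of $2^{-J}$, where $J=\lceil\log n\rceil$, changes $\|P{\ve y}\|_\infty$ by at most $2$ for ${\ve y}\in\{-1,0,1,2\}^n$. We may therefore apply Lemma~\ref{l:circuit} to the columns ${\ve p}_i$ of $P$. It gives a circuit, with $k$ outputs say, and a ball $\Omega$. It suffices to find a non-zero ${\ve y}\in L\cap\{-1,0,1,2\}^n$ with ${\ve c}^T{\ve y}\le0$ and $P{\ve y}\in\Omega-\Omega$. Suppose that there is none.

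\emph{The input operators.} Put $W=U_{{\ve p}_1/2}\otimes\dots\otimes U_{{\ve p}_n/2}$ and $V=W\otimes U$, and fix a homogeneous basis of $V$. Let $R$ be any commutative $\kk$-algebra with chosen elements $\xi_1,\dots,\xi_n$. On $R\otimes W$ define $g_i=\xi_i\otimes\partial_+^{(i)}$, where $\partial_+^{(i)}$ acts on the $i$th factor of $W$. The $g_i$ commute and have square zero. Our check that gates preserve these two properties did not use the grading. Hence the operators $f_j$ on $R\otimes V$ given by \eqref{eq:universal} also commute and have square zero. Since $g_i^2=0$, their product is multilinear in the $\xi_i$:
\[
F=\sum_{{\ve\alpha}\in\{0,1\}^n}\xi^{\ve\alpha}\otimes F_{\ve\alpha}.
\]
Here $F_{\ve\alpha}\in\mathrm{End}(V)$ is homogeneous of degree $2{\ve\phi}-P{\ve\alpha}$ and does not depend on $R$. We put $F_{\ve\alpha}=0$ for all other ${\ve\alpha}\in\Z^n$. We now make two choices of $R$.

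\emph{Large rank.} First let $R=\kk[\xi_1,\dots,\xi_n]/(\xi_1^2,\dots,\xi_n^2)$. Grade it as a vector space by $\deg\xi^{\ve\sigma}=P{\ve\sigma}-\frac12\sum_i{\ve p}_i$ for ${\ve\sigma}\in\{0,1\}^n$. Then $R\otimes W$ is a module for the inputs, and it is a tensor product of $n$ four-dimensional factors. In the $i$th factor, $g_i$ maps $1\otimes h_-$, of degree $-{\ve p}_i$, to $\xi_i\otimes h_+$, of degree ${\ve p}_i$. It kills $1\otimes h_+$ and $\xi_i\otimes h_-$, and both of these have degree zero. Hence $R\otimes W$ is the direct sum, over all sets $I$ of inputs, of $2^{n-|I|}$ copies of $N_{I,{\ve 0}}$. Every $I$ contributes the same dimension $2^n$, which matches the random start.

By \eqref{eq:additive} and Lemmas~\ref{l:circuit} and~\ref{l:rank}, we get $\rho(R\otimes W)\ge2^{n-k-1}\dim V$. Fix coefficients $\gamma$ attaining this maximum. The matrix of $F$ then has a nonsingular square submatrix $\Phi_0$ of order at least $2^{n-k-1}\dim V$ with the following description. Its columns are indexed by pairs $({\ve\sigma},h)$ with $\deg(\xi^{\ve\sigma}\otimes h)\in\Omega-{\ve\phi}$, where $h$ is a basis vector of $V$. By homogeneity, its rows are indexed by pairs $({\ve\sigma}',h')$ with $\deg(\xi^{{\ve\sigma}'}\otimes h')\in\Omega+{\ve\phi}$. Its entries are $(F_{{\ve\sigma}'-{\ve\sigma}})_{h'h}$.

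\emph{Small rank.} Next let $R$ be the group algebra of $\Z^n/L$ over the field $\kk(\tau)$ of rational functions, with $\xi_i=\tau^{c_i}[{\ve e}_i+L]$. The image of $f_1\cdots f_{j-1}$ is invariant under $f_j$, and a square-zero operator has rank at most half the dimension of the space it acts on. So over $\kk(\tau)$,
\begin{equation}\label{eq:small}
\operatorname{rank}F\le2^{-k}\,|\Z^n/L|\,\dim V<2^{n-k-1}\dim V .
\end{equation}
Form a matrix $\Phi(\tau)$ with the same row and column indices as $\Phi_0$. Its entry in row $({\ve\sigma}',h')$ and column $({\ve\sigma},h)$ is $\tau^{{\ve c}^T({\ve\sigma}-{\ve\sigma}')}$ times the matrix entry of $F$ from $[{\ve\sigma}+L]\otimes h$ to $[{\ve\sigma}'+L]\otimes h'$. Selecting, repeating and rescaling rows and columns cannot increase rank. Hence $\det\Phi(\tau)=0$ by \eqref{eq:small}.

\emph{Comparison.} Writing ${\ve y}={\ve\alpha}+{\ve\sigma}-{\ve\sigma}'$, we find that the entry just defined equals
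\[
\sum_{{\ve\alpha}\in\{0,1\}^n:\ {\ve y}\in L}\tau^{{\ve c}^T{\ve y}}\,(F_{\ve\alpha})_{h'h}.
\]
In every term, ${\ve y}\in L\cap\{-1,0,1,2\}^n$. In every non-zero term, $\deg h'=\deg h+2{\ve\phi}-P{\ve\alpha}$, and therefore
\[
P{\ve y}=\big(\deg(\xi^{\ve\sigma}\otimes h)+{\ve\phi}\big)-\big(\deg(\xi^{{\ve\sigma}'}\otimes h')-{\ve\phi}\big)\in\Omega-\Omega .
\]
By our assumption, such a term has either ${\ve y}={\ve 0}$ or ${\ve c}^T{\ve y}>0$. So the entries of $\Phi(\tau)$ are polynomials in $\tau$, and $\Phi(0)=\Phi_0$. This is impossible, because $\det\Phi(\tau)=0$ and $\det\Phi_0\ne0$.
\end{proof}

\end{document}
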